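\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,mdframed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ol}[1]{\overline{#1}}

\title{Sharp Thresholds for Weak to Strong Learning\\ from Aggregate Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from aggregate labels, feature-vectors come in bags, and only one label is revealed per bag. It is the sum of the hidden binary labels in \emph{learning from label proportions} (LLP), and their OR in \emph{multiple instance learning} (MIL). Makhija and Saket showed that in LLP a weak learner of accuracy $\alpha$ on unions of $t=O(1/(\eps\alpha^2))$ bags yields accuracy $1-\eps$ on the original bags. We improve this to $t\le 4/(\eps\alpha)$, and we determine the optimal $t$ up to a factor $1+o(1)$ as $\eps\to0$. The matching lower bound holds for every black-box algorithm of subexponential cost, even when the weak learner's own class contains a perfect classifier. In particular, the impossibility of boosting in LLP, previously known for data that no classifier fits, holds for realizable data.

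For MIL we answer both questions left open by Makhija and Saket. On bags of size $k$, boosting by reweighting is possible exactly when $\alpha>k/(k+1)$. If the weak learner accepts arbitrary bags of size up to $q\ge k$, the threshold for strong learning is $1/(2-(1-1/k)^q)$.
\end{abstract}

\section{Introduction}

A supervised learner sees a label for each feature-vector. When individual labels are private or expensive, it may instead see \emph{bags} of feature-vectors, each with a single aggregate label. The aggregate is the sum of the $\{0,1\}$-labels in \emph{learning from label proportions} (LLP), and their disjunction in \emph{multiple instance learning} (MIL). The learner must still produce a classifier of individual feature-vectors. Its accuracy is the fraction of bags that it \emph{satisfies}, that is, on which its predictions have the right aggregate.

With individual labels, boosting turns any accuracy above $1/2$ into accuracy close to $1$. \citet{MS} found that aggregate labels behave differently. They constructed bags of size $2$ that admit a weak classifier under every reweighting but admit no strong classifier. The weak accuracy can be any constant below $1$ for LLP, and any constant below $2/3$ for MIL. They also showed that larger bags help in LLP: accuracy $\alpha$ on random unions of $O(1/(\eps\alpha^2))$ bags forces accuracy $1-\eps$ on the original bags. These results leave the following question.

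\smallskip
\emph{How much accuracy can be extracted from a weak LLP learner on bags of a given size, and does it help if a perfect classifier exists?}
\smallskip

We show that unions of $(1+o(1))\Lambda(\alpha)/\eps$ bags are necessary and sufficient. The constant $\Lambda(\alpha)$ is given by a variational formula and lies between $\frac2e\cdot\frac{1-\alpha}{\alpha}$ and $\frac{1-\alpha}{\alpha}$. One call to the weak learner achieves this. Realizability, adaptive calls and arbitrary regrouping of the feature-vectors do not improve even the leading constant.

For MIL, \citet{MS} explicitly left two questions open.

\smallskip
\emph{Can weak MIL classifiers of accuracy in $[2/3,1)$ be boosted? Can weak classifiers on larger bags give a strong MIL classifier?}
\smallskip

For bags of size $k$, the answer to the first is yes precisely above accuracy $k/(k+1)$. The answer to the second is yes for every accuracy above $1/2$, and we find the threshold for each bag size.

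\subsection{Previous Related Work}

{\bf Multiple Instance Learning (MIL).} The model is due to \citet{DLL}. Boosting methods for it were proposed by \citet{AO} and \citet{VPZ}. \citet{ST} build a weak bag classifier from a supervised learner and boost it to a linear combination of bag classifiers. Such a combination need not be the OR of any classifier of feature-vectors, which is what is required here.

\noindent
{\bf Learning from Label Proportions (LLP).} The complexity of satisfying many bags was studied by \citet{S21} and \citet{GS}, and sample complexity under square loss by \citet{BF}. \citet{SRR} used linear combinations of bags for training. The work closest to ours is \citet{MS}, whose bounds are, to our knowledge, the best known on weak to strong learning in both LLP and MIL. The idea of amplifying error through random unions and anti-concentration is theirs.

\noindent
{\bf Boosting.} Boosting originates with \citet{Sch}, and we use its formulation as a repeated game by \citet{FS}. \citet{B25,B26} characterize the boostable guarantees on false positives and false negatives when individual labels are available. Our MIL algorithm likewise weights the two kinds of mistake unequally. Our black-box model adapts that of \citet{KL} to bags. We also borrow their device of a weak learner that returns the target only as a last resort.

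\subsection{Problem Definition and Our Results}

A \emph{bag} $B$ is a finite multiset of feature-vectors, which we also call points. Its size counts multiplicities. A classifier $f$ is a $\{0,1\}$-valued function on points, and we put $f(B)=\sum_{x\in B}f(x)$. In LLP, $f$ satisfies the labeled bag $(B,\sigma)$ if the \emph{discrepancy} $f(B)-\sigma$ is zero. In MIL it does so if $\bigvee_{x\in B}f(x)=\sigma$, and we speak of $0$-bags and $1$-bags. A \emph{weighted collection} is a finitely supported distribution on labeled bags. The \emph{accuracy} of $f$ is the probability that it satisfies a random bag, and its \emph{error} is one minus its accuracy.

A \emph{$t$-union} of a collection $\mc B$ is the multiset union of at most $t$ of its bags, with repeats allowed. Its label is the sum (LLP) or the OR (MIL) of their labels. This convention is implicit in \citet{MS}, who draw bags with replacement and add their labels. Our LLP algorithm uses repeats deliberately, and Proposition~\ref{prop:sets} shows that this is necessary.

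\smallskip\noindent
{\bf The training-set model.} This is the model of \citet{MS}. The input is a collection $\mc B$, and accuracy is measured on $\mc B$. An oracle $\mc O_{q,\alpha}$ takes a weighted collection of bags of size at most $q$ and returns a classifier of accuracy at least $\alpha$ on it. Algorithms assume that the oracle succeeds on the collections they submit. \emph{Boosting by reweighting} means submitting only reweightings of $\mc B$.

\smallskip\noindent
{\bf The realizable black-box model.} If a training set has a perfect classifier, exhaustive search finds one without any oracle. For realizable data we therefore measure accuracy on the underlying distribution. An \emph{instance} with parameters $(k,q,\alpha,d)$ on a finite domain $\mc X$ consists of:
\begin{itemize}
\item a class $\mc H\subseteq\{0,1\}^{\mc X}$ of VC dimension at most $d$, and a target $c\in\mc H$;
\item a distribution $\mc D$ on bags of size at most $k$, labeled by $c$;
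\item a weak learner, which maps each weighted collection of bags of size at most $q$ to a member of $\mc H$. Its answer has accuracy at least $\alpha$ whenever some member of $\mc H$ satisfies the whole collection.
\end{itemize}
An algorithm knows $\mc X$ and the parameters. It draws samples from $\mc D$, calls the weak learner adaptively, and outputs any classifier. Its calls may contain arbitrary bags of size at most $q$ with arbitrary labels, and it sees the entire truth table of each answer. Its \emph{cost} is the number of samples plus the number of calls. Computation is free.

We say that $(k,q,\alpha)$ is \emph{capped at $\beta$} if for every $\eta>0$ there is $\kappa>0$ such that, for all large $d$, some domain has the following property. For every randomized algorithm of cost at most $2^{\kappa d}$ there is an instance on which, with probability at least $1-\eta$, the output has accuracy at most $\beta+\eta$ on $\mc D$.

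\subsubsection{Our Results}

Let $Z_1,Z_2,\dots$ be independent, each equal to $0$ with probability $1-\eps$ and to each of $\pm1$ with probability $\eps/2$. Define
\[
\rho_t(\eps)=\min\Big\{\Pr\Big[\sum_{j=1}^t a_jZ_j=0\Big]\;:\;a_j\in\mathbb Z_{\ge0},\ \sum_{j=1}^t a_j\le t\Big\}.
\]

\begin{theorem}[Impossibility of boosting in LLP]\label{thm:llp-lower}
Let $t\ge1$, $\eps\in(0,1/2]$ and $0<\alpha<\rho_t(\eps)$.
\begin{itemize}
\item[(a)] For every $\eta>0$ there is an unweighted collection $\mc B$ such that every weighted collection of its $t$-unions admits a halfspace of accuracy at least $\alpha$, while no classifier has accuracy above $1-\eps+\eta$ on $\mc B$.
\item[(b)] For all $k\ge2$ and $q$ with $\lfloor q/k\rfloor=t$, the triple $(k,q,\alpha)$ is capped at $1-\eps$.
\end{itemize}
\end{theorem}

Since $\rho_1(\eps)=1-\eps$, part (b) shows that $(k,q,\alpha)$ is capped at $\alpha$ itself whenever $k\le q<2k$ and $\alpha\in[1/2,1)$. This is the realizable counterpart of Theorem~1.1 of \citet{MS}.

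To describe larger $t$, call a nonnegative sequence $\lambda=(\lambda_j)_{j\ge1}$ a \emph{profile} if $\|\lambda\|:=\sum_j j\lambda_j$ is finite. With $\theta$ uniform on $[0,2\pi]$ and $\alpha\in(0,1)$, put
\begin{equation}\label{eq:Lambda}
\psi_\lambda(\theta)=\sum_{j\ge1}\lambda_j(1-\cos j\theta),\qquad
\Phi(\lambda)=\E_\theta\, e^{-\psi_\lambda(\theta)},\qquad
\Lambda(\alpha)=\inf\{\|\lambda\|:\Phi(\lambda)\le\alpha\}.
\end{equation}
Lemma~\ref{lem:Lambda} shows that
\begin{equation}\label{eq:Lambda-bounds}
\frac2e\cdot\frac{1-\alpha}{\alpha}\le\Lambda(\alpha)\le\frac{1-\alpha}{\alpha},
\end{equation}
and that Theorem~\ref{thm:llp-lower} applies whenever $\eps<\frac12(1-e^{-2\Lambda(\alpha)/t})$.

For MIL the relevant numbers are
\[
\alpha_{k,t}=\frac1{2-(1-1/k)^t}.
\]
For $k\geq 2$ they decrease from $\alpha_{k,1}=k/(k+1)$ towards $1/2$ as $t$ grows.

\begin{theorem}[Impossibility of boosting in MIL]\label{thm:mil-lower}
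Let $k\ge2$.
\begin{itemize}
\item[(a)] There are $k+1$ bags of size $k$ in $\R^2$ such that every weighting admits a halfspace of accuracy at least $k/(k+1)$, while no classifier has accuracy above $k/(k+1)$ under uniform weights.
\item[(b)] For all $q\ge k$ and $0<\alpha<\alpha_{k,q}$, the triple $(k,q,\alpha)$ is capped at $\alpha_{k,k}<0.62$.
\end{itemize}
\end{theorem}

For $k=2$, part (a) closes the gap between the accuracies $2/3-\eps$ and $3/4$ in Theorem~1.2 of \citet{MS}. As $k$ grows it covers every weak accuracy below $1$.

The next two theorems give matching algorithms. The first improves the bound $t=O(1/(\eps\alpha^2))$ in Theorem~1.3 of \citet{MS}.

\begin{theorem}[Weak to Strong LLP Learning]\label{thm:llp-upper}
Let $\alpha,\eps\in(0,1)$, and let $\mc B$ be a weighted collection of $m$ bags of size at most $k$ on $n$ points.
\begin{itemize}
\item[(a)] For $t=\lfloor4/(\eps\alpha)\rfloor$, a deterministic algorithm $\mc A_1$ calls $\mc O_{kt,\alpha}$ once, on at most $(m+1)^t$ weighted $t$-unions. The answer has accuracy greater than $1-\eps$ on $\mc B$.
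\item[(b)] For fixed $\alpha$ and $\eps\to0$, the same holds with $t=(1+o(1))\Lambda(\alpha)/\eps$, uniformly in $k$ and $\mc B$.
\item[(c)] For $t=\lfloor8/(\eps\alpha)\rfloor$ and $\delta\in(0,1)$, a randomized algorithm $\mc A_2$ attains the same accuracy with probability at least $1-\delta$ using only $s=\lceil(6/\alpha)\ln(\Pi/\delta)\rceil$ unions. Here $\Pi\le2^n$ bounds the number of labelings of the $n$ points that the oracle can return.
\end{itemize}
\end{theorem}

\begin{theorem}[Weak to Strong MIL Learning]\label{thm:mil-upper}
Let $\mc B$ consist of $m\ge2$ bags of size at most $k$, and let $\gamma>0$.
\begin{itemize}
\item[(a)] If $t\geq 1$ and $\alpha\ge\alpha_{k,t}+\gamma$, an algorithm $\mc A_3$ makes $\lceil k^2\ln(m)/\gamma^2\rceil$ calls to $\mc O_{kt,\alpha}$ on weighted $t$-unions. It outputs a threshold vote of the answers that satisfies every bag of $\mc B$. For $t=1$ it only reweights $\mc B$.
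\item[(b)] If $q\ge k$ and $\alpha\ge\alpha_{k,q}+\gamma$, such a vote can be obtained from $\lceil k^2\ln(km)/\gamma^2\rceil$ calls to $\mc O_{q,\alpha}$.
\end{itemize}
\end{theorem}

Thus, in the training-set model, the optimal union size for LLP is $(1+o(1))\Lambda(\alpha)/\eps$, and MIL can be boosted by reweighting if and only if $\alpha>k/(k+1)$. Both algorithms generalize from samples (Appendix~\ref{app:gen}), which gives the following.

\begin{corollary}\label{cor:main}
Fix $q\ge k\ge2$ and $\alpha\in(0,1)$. Consider realizable black-box algorithms of cost polynomial in $d$ that succeed with probability at least $2/3$.
\begin{itemize}
\item[(a)] In LLP, with $t=\lfloor q/k\rfloor$, the infimum of the achievable errors lies between $\frac12(1-e^{-2\Lambda(\alpha)/t})$ and $4/(\alpha t)$. As $t\to\infty$ it is $(1+o(1))\Lambda(\alpha)/t$, uniformly in $k$.
\item[(b)] In MIL, every constant error is achievable if $\alpha>\alpha_{k,q}$, and error $0.38$ is not achievable if $\alpha<\alpha_{k,q}$.
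\end{itemize}
\end{corollary}

For example, on MIL bags of size $2$, reweighting needs accuracy above $2/3$. Forming new bags of the same size lowers the threshold to $4/7$. For weak accuracy $1/2+\gamma$ with $\gamma$ small, the bag size needed is $q=\Theta(k\log(1/\gamma))$.

\subsection{Overview of Techniques}

{\bf Impossibility of Boosting in LLP} (Theorem~\ref{thm:llp-lower}). We construct random classifiers whose discrepancies on any $t$ bags are distributed almost like $Z_1,\dots,Z_t$. In part (a) they come from a random affine code with no light words. In part (b) each point carries a string of hint bits, and the weak learner predicts one of these bits. Within each bag the true labels are random subject to the aggregate, and they ignore the hints. A call that the target has a non-negligible chance of satisfying is then implied by the bag labels and a few individual labels. The weak learner answers it with a hint bit, altered at those few points.

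\noindent
{\bf Impossibility of Boosting in MIL} (Theorem~\ref{thm:mil-lower}). Part (a) is a small unsatisfiable collection in which any one bag can be the only violated one. Part (b) uses hints again. Each hint bit marks exactly one point of every $1$-bag, and marks the points of $0$-bags independently with probability $1/k$.

\noindent
{\bf Weak to Strong LLP Learning} (Theorem~\ref{thm:llp-upper}). In a union of $t$ independent bags, discrepancies of $\pm1$ largely cancel, leaving a total of order $\sqrt{\eps t}$. This causes the factor $1/\alpha^2$ in \citet{MS}. We instead repeat bags, with multiplicities on all scales up to about $1/\alpha$, which spreads the total over a range of order $\eps t$. We take a Poisson number of bags of each multiplicity. Jensen's inequality then shows that symmetric $\pm1$ discrepancies are the worst case, which is why the upper and lower bounds have the same constant.

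\noindent
{\bf Weak to Strong MIL Learning} (Theorem~\ref{thm:mil-upper}). We give total weight $\alpha_{k,t}$ to unions of $0$-bags and the rest to $1$-bags. A classifier of accuracy above $\alpha_{k,t}$ must then predict $1$ on $1$-bags more than $k$ times as often as on $0$-bags. Multiplicative weights makes this hold for every pair of bags, on average over the rounds. Each $1-$bag then has a point with more votes than any point of a $0$-bag.

\section{Preliminaries}

We use two standard tail bounds for a sum $Y$ of $n$ independent $\{0,1\}$-valued variables. Hoeffding's inequality bounds each of $\Pr[Y\ge\E Y+u]$ and $\Pr[Y\le\E Y-u]$ by $e^{-2u^2/n}$. The Chernoff bound gives $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ whenever $\E Y\le\mu$.

\begin{lemma}[Multiplicative weights; {\citealp[Theorem 2.2]{CL}}]\label{lem:hedge}
Let $\ell_1,\dots,\ell_T:[n]\to[0,1]$ be arbitrary. Let $D_i$ be the distribution on $[n]$ with $D_i(j)\propto\exp\big(-\sqrt{8\ln(n)/T}\sum_{i'<i}\ell_{i'}(j)\big)$. Then for every $j\in[n]$,
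\[
\frac1T\sum_{i=1}^T\ell_i(j)\ge\frac1T\sum_{i=1}^T\E_{D_i}[\ell_i]-\sqrt{\frac{\ln n}{2T}}.
\]
\end{lemma}

The next lemma is a version of the known fact that a bounded-width CNF with many solutions has a short satisfying partial assignment \citep{Hir,Tre}.

\begin{lemma}\label{lem:partial}
Consider finitely many independent variables, each uniform on a set of at most $2^k$ values, and constraints that each involve at most $q$ of them. Suppose that all constraints hold together with probability at least $\delta>0$. Then one can fix at most $q^22^{kq}\ln(1/\delta)$ variables so that every completion satisfies all constraints.
\end{lemma}

\begin{proof}
We fix variables in rounds, keeping the conditional probability of success at least $\delta$. Call a constraint \emph{live} if some completion violates it. A live constraint has an unfixed variable, because the probability of success is positive.

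In each round, choose a maximal family of live constraints whose sets of unfixed variables are pairwise disjoint. They fail independently, each with probability at least $2^{-kq}$, so there are at most $2^{kq}\ln(1/\delta)$ of them. Fix all their variables, choosing values that do not lower the conditional probability of success. By maximality, every live constraint loses an unfixed variable. Hence no constraint is live after $q$ rounds.
\end{proof}

\subsection{The threshold functions}

\begin{lemma}\label{lem:Lambda}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] For $L>0$ and $r=L/(L+2)$, the profile $\lambda_j=2r^j/j$ has $\|\lambda\|=L$ and $\Phi(\lambda)=1/(1+L)$.
\item[(ii)] Every profile has $\Phi(\lambda)\ge1/(1+e\|\lambda\|/2)$. Together with (i), this gives \eqref{eq:Lambda-bounds}.
\item[(iii)] If $0<\eps<\frac12(1-e^{-2\Lambda(\alpha)/t})$, then $\rho_t(\eps)>\alpha$.
\end{itemize}
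\end{lemma}

\begin{proof}
For $r\in[0,1)$, the Poisson kernel $P(\theta)=(1-r^2)/|1-re^{i\theta}|^2$ satisfies
\[
\E_\theta P=1,\qquad \E_\theta[P\cos j\theta]=r^j,\qquad
\ln P=\ln(1-r^2)+2\sum_{j\ge1}\frac{r^j\cos j\theta}{j}.
\]

(i) We have $\|\lambda\|=2r/(1-r)=L$. The series for $\ln P$ gives $e^{-\psi_\lambda}=\frac{1-r}{1+r}P$, so $\Phi(\lambda)=\frac{1-r}{1+r}=1/(1+L)$.

(ii) Put $L=\|\lambda\|$ and $r=L/(1+L)$. The identities above give $\E_\theta[P\ln P]=-\ln(1-r^2)$ and
\[
\E_\theta[P\psi_\lambda]=\sum_j\lambda_j(1-r^j)\le(1-r)L=r.
\]
By Jensen's inequality for the density $P$,
\[
\Phi(\lambda)=\E_\theta\big[Pe^{-\psi_\lambda-\ln P}\big]\ge(1-r^2)e^{-r}.
\]
On $[0,1]$ we have $e^r\le1+r+(e-2)r^2\le(1+r)(1+(e/2-1)r)$. Therefore $\Phi(\lambda)\ge(1-r)/(1+(e/2-1)r)=1/(1+eL/2)$.

(iii) Put $\tilde\eps=-\frac12\ln(1-2\eps)$, so that $\tilde\eps t<\Lambda(\alpha)$. Concavity of the logarithm gives $1-\eps u\ge e^{-\tilde\eps u}$ for $u\in[0,2]$. Given coefficients $a_1,\dots,a_t$ as in the definition of $\rho_t$, let $\lambda_j=\tilde\eps\,|\{l:a_l=j\}|$. By Fourier inversion,
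\begin{equation}\label{eq:walk}
\Pr\Big[\sum_l a_lZ_l=0\Big]=\E_\theta\prod_l\big(1-\eps(1-\cos a_l\theta)\big)\ge\Phi(\lambda).
\end{equation}
Since $\|\lambda\|\le\tilde\eps t<\Lambda(\alpha)$, the right side exceeds $\alpha$. There are only finitely many choices of coefficients, so $\rho_t(\eps)>\alpha$.
\end{proof}

A single inequality underlies both the upper and the lower bounds for MIL.

\begin{lemma}\label{lem:chord}
For integers $k,t\ge1$ and all $p\in[0,1]$,
\[
\alpha_{k,t}(1-p)^t+(1-\alpha_{k,t})\min\{1,kp\}\le\alpha_{k,t},
\]
with equality at $p=0$ and $p=1/k$.
\end{lemma}

\begin{proof}
The two equalities follow from the definition of $\alpha_{k,t}$. The left side is convex on $[0,1/k]$ and nonincreasing on $[1/k,1]$.
\end{proof}

\subsection{Hard instances for black-box boosting}

Both black-box lower bounds come from one construction. A \emph{template} consists of a random \emph{type} $\tau$ with finitely many values and, for each type, a label $\sigma_\tau$ and a distribution $\nu_\tau$ on $\{0,1\}^k$. The label must be the aggregate of some vector in $\{0,1\}^k$.

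Given positive integers $R$ and $N$, the template defines a random labeled bag on $\mc X=\{0,1\}^R\times[N]$ as follows. Draw $\tau$, and then a $k\times R$ matrix whose columns are independent samples from $\nu_\tau$. Let $v_1,\dots,v_k$ be its rows, and let $u_1,\dots,u_k$ be independent and uniform in $[N]$. The bag has points $x_i=(v_i,u_i)$ and label $\sigma_\tau$.

The template is \emph{$\beta$-sound} if, for all $R$ and $N$, every fixed classifier satisfies this random bag with probability at most $\beta$.

Next, take disjoint $k$-tuples $B_1,\dots,B_l$ of distinct points, with types $\tau_1,\dots,\tau_l$. Call a bag $Q$ on their points \emph{forced} if it has the same aggregate under all labelings that satisfy every $(B_j,\sigma_{\tau_j})$. For $\omega\in[0,1]$, the \emph{hint labeling} is identically zero with probability $\omega$. Otherwise it labels each $B_j$ by an independent sample from $\nu_{\tau_j}$. The template is \emph{$(q,\alpha_0)$-complete} if there is an $\omega$ such that, for all such tuples and types, the hint labeling gives each forced bag of size at most $q$ its forced aggregate with probability at least $\alpha_0$.

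\begin{lemma}\label{lem:lift}
In LLP or MIL, suppose that a template is $\beta$-sound and $(q,\alpha_0)$-complete. Then $(k,q,\alpha)$ is capped at $\beta$ for every $\alpha<\alpha_0$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and an integer bound $M\ge2$ on the cost. Implied constants may depend on $k,q,\alpha,\alpha_0,\eta$, but not on $M$.

\smallskip\noindent
{\bf Construction.} Draw a list of $K=\lceil8M/\eta^3\rceil$ independent bags from the template, and let $\mc D$ be uniform on the list. Call the list \emph{regular} if both of the following hold:
\begin{itemize}
\item its $kK$ points are distinct;
\item for any at most $q$ of its bags, the joint law of their $\ell$-th columns, for uniform $\ell\in[R]$, is within total variation distance $\alpha_0-\alpha$ of the product of their distributions $\nu_\tau$.
\end{itemize}
Take $N=\lceil8(kK)^2/\eta\rceil$, so that the first condition fails with probability at most $\eta/8$. For the second, condition on the types and apply Hoeffding's inequality to each of at most $2^{kq}$ outcomes for each of at most $(K+1)^q$ sets of bags. Some $R=O(\log K)$ makes its failure probability at most $\eta/8$ as well.

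For a regular list, partition $\mc X$ into \emph{blocks}: the listed bags, and a singleton for every other point. Choose the target $c$ independently on the blocks. On a listed bag it is uniform among the satisfying labelings, and on a singleton it is a uniform bit.

Let $g_0\equiv0$, and for $\ell\in[R]$ let $g_\ell(v,u)$ be the $\ell$-th bit of $v$. Put $J=\lceil q^22^{kq}\ln(4M/\eta)\rceil$. Let $\mc H_0$ consist of all classifiers that differ from one of $g_0,\dots,g_R$ on at most $kJ$ points, and let $\mc H=\mc H_0\cup\{c\}$. If $\mc H$ shatters $n$ points, then
\[
2^n\le1+(R+1)\sum_{i\le kJ}\binom ni\le(R+2)\,2^{kJ}(3/2)^n.
\]
So its VC dimension is $O(\log M)$. This is at most $d$ when $M=\lfloor2^{\kappa d}\rfloor$, for a small constant $\kappa>0$ and all large $d$.

Fix an order on $\mc H_0$. The weak learner returns the first member of $\mc H_0$ with accuracy at least $\alpha$. If there is none, it returns $c$ when $c$ satisfies the whole collection, and $g_0$ otherwise. This is a valid weak learner for $\mc H$.

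\smallskip\noindent
{\bf Existence of Weak Classifiers.} Fix a regular list and a weighted collection $\mc Q$ of bags of size at most $q$. We claim that if $c$ satisfies all of $\mc Q$ with probability at least $\eta/(4M)$, then some member of $\mc H_0$ has accuracy at least $\alpha$ on $\mc Q$.

Apply Lemma~\ref{lem:partial}, with the labelings of the blocks as variables. It fixes the labels on at most $J$ blocks so that every admissible completion satisfies $\mc Q$. Let $h$ take these labels on the fixed blocks and agree with $g_\ell$ elsewhere. Here $\ell=0$ with probability $\omega$, and otherwise $\ell$ is uniform in $[R]$. Then $h\in\mc H_0$.

Consider $(Q,\sigma)\in\mc Q$. Split $Q$ into the part $Q_0$ in fixed blocks, the part $Q_1$ in unfixed listed bags, and the part $Q_2$ in unfixed singletons.
\begin{itemize}
\item In LLP, $Q_2$ is empty, since changing the label of one of its points would change the sum. Hence $Q_1$ is forced.
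\item In MIL, if a point of $Q_0$ is fixed to $1$, then $\sigma=1$ and $h$ always satisfies $Q$. Otherwise, labeling $Q_2$ with zeros shows that $Q_1$ is forced with aggregate $\sigma$. Moreover, $Q_2$ is empty if $\sigma=0$.
\end{itemize}
So either $h$ always satisfies $Q$, or $Q_1$ is forced and $h$ satisfies $Q$ whenever it gives $Q_1$ its forced aggregate. The bag $Q_1$ meets at most $q$ listed bags. By completeness and regularity, $h$ satisfies $Q$ with probability at least $\alpha_0-(\alpha_0-\alpha)=\alpha$. Averaging over $\mc Q$ proves the claim.

\smallskip\noindent
{\bf No Strong Output.} Fix an algorithm. Draw in advance its coins and the $M$ list indices of its samples. In the \emph{ideal run}, replace the weak learner by one that returns the first member of $\mc H_0$ with accuracy at least $\alpha$, and $g_0$ if there is none. This rule depends on neither the list nor $c$. The ideal run is therefore determined by the coins and the sampled bags.

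Condition on the coins, the indices and the sampled bags. The other listed bags remain independent draws from the template, and the ideal output satisfies each with probability at most $\beta$. The sampled bags have total weight at most $M/K\le\eta/2$. By Hoeffding's inequality, the ideal output has accuracy above $\beta+\eta$ with probability at most $e^{-\eta^2K/2}\le\eta/4$.

Now condition instead on the coins, the indices and an entire regular list. The calls of the ideal run are then fixed, while $c$ still has its product distribution. The real run can depart from the ideal run only at a call that $c$ satisfies entirely and on which no member of $\mc H_0$ has accuracy at least $\alpha$. By the claim and a union bound, this has probability at most $\eta/4$.

Altogether, with probability at least $1-3\eta/4$ the list is regular and the real output has accuracy at most $\beta+\eta$. By averaging, some fixed regular list and target give the required instance.
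\end{proof}

\section{Impossibility of Boosting in LLP}

\subsection{Proof of Theorem~\ref{thm:llp-lower}(a)}

{\bf Construction.} We may assume $\eta<\eps$. Let $m$ be large, and let $W\subseteq\F_2^m$ be the set of words of weight $\lfloor\eps m\rfloor$. Choose an integer $l$ so that $\mu=|W|2^{-l}$ lies in $[m^{t+1},2m^{t+1})$. Let $C$ be the zero set of a uniformly random affine map $\F_2^m\to\F_2^l$. The events $w\in C$ have probability $2^{-l}$ and are pairwise independent. With probability $1-o(1)$, the set $C$ has the following two properties.

First, $C$ has no word of weight at most $(\eps-\eta)m$. Indeed, writing $H$ for the binary entropy, there are at most $2^{H(\eps-\eta)m}$ such words, whereas $l=H(\eps)m-o(m)$.

Second, $C\cap W$ is nonempty, and any $t$ coordinates of a uniform word of $C\cap W$ are within total variation distance $o(1)$ of independent Bernoulli$(\eps)$ bits. To see this, count the words of $C\cap W$ with a prescribed pattern on $t$ prescribed coordinates. The mean is $\mu$ times the probability of that pattern in $W$, and the variance is at most $\mu$. By Chebyshev's inequality, the count is within $\mu m^{-1/3}$ of its mean except with probability $m^{-t-1/3}$. A union bound covers the at most $(2m)^t$ choices of coordinates and pattern. Finally, the pattern probabilities in $W$ converge to those of independent Bernoulli$(\eps)$ bits.

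Fix such a $C$ and write it as $\{Ay+b:y\in\F_2^n\}$. Take shared points $x_1,\dots,x_n$. For $j\in[m]$, the bag $B_j$ contains one copy of each $x_i$ with $A_{ji}=1$, and two copies of each of $n+2$ points private to $B_j$. Its label $\sigma_j$ is the element of $\{n+1,n+2\}$ congruent to $b_j$ modulo $2$. Realize all points as distinct standard basis vectors, so that every labeling is given by a halfspace.

\smallskip\noindent
{\bf No Strong Classifier.} For a classifier $f$, let $y_i=f(x_i)$. Modulo $2$, its vector of discrepancies is $Ay+b\in C$. So $f$ violates more than $(\eps-\eta)m$ bags.

\smallskip\noindent
{\bf Existence of Weak Classifiers.} Choose $w\in C\cap W$ uniformly, and let $z_j=\pm w_j$ with independent uniform signs. Label the shared points by a solution $y$ of $Ay+b=w$. Let $s_j\in[0,n]$ be their contribution to the sum on $B_j$. Then $(\sigma_j+z_j-s_j)/2$ is an integer in $[0,n+2]$. Label exactly this many private points of $B_j$ with $1$.

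The resulting random classifier has discrepancy $z_j$ on $B_j$. On any $t$ bags, these discrepancies are within total variation distance $o(1)$ of $(Z_1,\dots,Z_t)$. Hence it satisfies each $t$-union with probability at least $\rho_t(\eps)-o(1)$, which is at least $\alpha$ for large $m$. Averaging over any weighted collection of $t$-unions gives the required halfspace.\qed

\subsection{Proof of Theorem~\ref{thm:llp-lower}(b)}

By Lemma~\ref{lem:lift}, it suffices to give a template that is $(q,\rho_t(\eps))$-complete and $(1-\eps)$-sound.

\smallskip\noindent
{\bf Construction.} The type is a uniform string $\tau=(b_3,\dots,b_k)\in\{0,1\}^{k-2}$, and $\sigma_\tau=1+\sum_{i\geq 3}b_i$. A sample from $\nu_\tau$ is $(y_1,y_2,b_3,\dots,b_k)$. Here $y_1$ is a uniform bit, and $y_2$ equals $y_1$ with probability $\eps$ and $1-y_1$ otherwise. The discrepancy of this sample is $y_1+y_2-1$, which has the law of $Z_1$.

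\smallskip\noindent
{\bf Completeness.} Take $\omega=0$. Since $1\le\sigma_\tau\le k-1$, any two points of a tuple $B_j$ receive different labels in some satisfying labeling. Exchanging these labels preserves satisfaction. So a forced bag $Q$ contains all points of $B_j$ with a common multiplicity $a_j$. If $|Q|\le q$, then $\sum_ja_j\le\lfloor q/k\rfloor=t$. The discrepancy of the hint labeling on $Q$ has the law of $\sum_ja_jZ_j$, and it vanishes with probability at least $\rho_t(\eps)$.

\smallskip\noindent
{\bf Soundness.} Fix $f$. For the first two points we use the standard spectral bound for cuts in the noisy cube. Let $g(v)=\E_u[2f(v,u)-1]\in[-1,1]$. Expanding $g$ in Fourier characters and using Parseval's identity,
\[
\E[g(v_1)g(v_2)]=\sum_{S\subseteq[R]}\hat g(S)^2(2\eps-1)^{|S|}\ge-(1-2\eps).
\]
Hence $\Pr[f(x_1)\ne f(x_2)]=\frac12(1-\E[g(v_1)g(v_2)])\le1-\eps$.

The discrepancy of $f$ on the whole bag is
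\[
\big(f(x_1)+f(x_2)-1\big)+\sum_{i\ge3}\big(f(x_i)-b_i\big).
\]
Condition on $u_3,\dots,u_k$. The pair $(x_1,x_2)$ and the bits $b_3,\dots,b_k$ remain independent, with unchanged laws. The $i$-th summand is $f(0^R,u_i)\in\{0,1\}$ if $b_i=0$, and $f(1^R,u_i)-1\in\{-1,0\}$ if $b_i=1$. If these two values differ for some $i$, the discrepancy vanishes with probability at most $1/2\le1-\eps$. Otherwise all these summands are zero, and the bound for the first two points applies.\qed

\subsection{Weak learners that do not accept repeated points}

Let $\Lambda_1(\alpha)$ be the unique $L>0$ with $\E_\theta e^{-L(1-\cos\theta)}=\alpha$. This expectation decreases strictly from $1$ to $0$, and by Laplace's method it is asymptotic to $1/\sqrt{2\pi L}$. Thus $\Lambda_1(\alpha)\sim1/(2\pi\alpha^2)$ as $\alpha\to0$.

\begin{proposition}\label{prop:sets}
Suppose that the guarantee of the weak LLP learner covers only bags without repeated points. Let $q\ge k\ge2$ and $t=\lfloor q/k\rfloor$. Then $(k,q,\alpha)$ is capped at $1-\eps$ whenever $0<\eps<\frac12(1-e^{-2\Lambda_1(\alpha)/t})$.
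\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{lem:lift}, let both the real and the ideal weak learner return $g_0$ on any call that has a bag with a repeated point. Completeness is then needed only for bags without repeats. For the template above, this means $a_j\in\{0,1\}$. The profile in \eqref{eq:walk} is now supported on its first entry, which is at most $\tilde\eps t<\Lambda_1(\alpha)$. So the template is complete for these bags with $\alpha_0=\E_\theta e^{-\tilde\eps t(1-\cos\theta)}>\alpha$.
\end{proof}

For such learners and small $\eps,\alpha$, the order $t=1/(\eps\alpha^2)$ of \citet{MS} cannot be improved.

\section{Impossibility of Boosting in MIL}

\subsection{Proof of Theorem~\ref{thm:mil-lower}(a)}

Take distinct points $x_1,\dots,x_k,z_1,\dots,z_{k-1}$ on the unit circle. Form the $1$-bag $B_0=\{x_1,\dots,x_k\}$ and the $0$-bags $B_i=\{x_i,z_1,\dots,z_{k-1}\}$ for $i\in[k]$. A classifier that satisfies all the $0$-bags violates $B_0$. So no classifier satisfies more than $k$ of the $k+1$ bags.

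The zero classifier violates only $B_0$. A halfspace that contains $x_i$ and none of the other points violates only $B_i$. Under any weighting some bag has weight at most $1/(k+1)$, and the corresponding halfspace has accuracy at least $k/(k+1)$.\qed

\subsection{Proof of Theorem~\ref{thm:mil-lower}(b)}

We give a template that is $(q,\alpha_{k,q})$-complete and $\alpha_{k,k}$-sound, and apply Lemma~\ref{lem:lift}.

\smallskip\noindent
{\bf Construction.} The type is the label. It is $0$ with probability $\alpha_{k,k}$ and $1$ otherwise. Under $\nu_0$ the $k$ bits are independent Bernoulli$(1/k)$. Under $\nu_1$ one uniformly chosen bit is $1$ and the others are $0$.

\smallskip\noindent
{\bf Completeness.} Take $\omega=1-\alpha_{k,q}$, and let $Q$ be a forced bag of size at most $q$.

If its forced aggregate is $1$, then $Q$ contains all points of some $1$-bag. Otherwise we could satisfy every $1$-bag using a point outside $Q$. So the hint labeling is correct on $Q$ with probability $1-\omega=\alpha_{k,q}$.

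If its forced aggregate is $0$, then $Q$ contains only points of $0$-bags. The hint labeling is correct with probability at least $1-\alpha_{k,q}+\alpha_{k,q}(1-1/k)^q=\alpha_{k,q}$.

\smallskip\noindent
{\bf Soundness.} Under either type, each point has the same marginal law: $R$ independent Bernoulli$(1/k)$ bits and a uniform element of $[N]$. Let $p$ be the probability that a given classifier labels such a point $1$. The points of a $0$-bag are independent, so it is satisfied with probability $(1-p)^k$. A $1$-bag is satisfied with probability at most $\min\{1,kp\}$. By Lemma~\ref{lem:chord}, the overall probability is at most $\alpha_{k,k}<1/(2-1/e)<0.62$.\qed

\section{Weak to Strong Classification in LLP}

Figure~\ref{fig:dist} associates to a profile $\lambda$ a distribution $\ol D_\lambda$ on $t$-unions. Below, $U$ denotes the total from a single draw in Step~1, before conditioning. It has mean $\|\lambda\|/\eps$, and so it is almost surely finite.

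\begin{figure}[!htb]
\begin{mdframed}
\small
\textbf{Input:} Weighted collection $\mc B$, profile $\lambda$, $\eps$, $t$.\\
\textbf{Steps:}
\begin{enumerate}
\item Draw independent $N_j\sim\mathrm{Poisson}(\lambda_j/\eps)$ for $j\ge1$. Repeat until $U=\sum_jjN_j$ is at most $t$.
\item For each $j$, draw $N_j$ independent bags from $\mc B$ and take $j$ copies of each.
\item Output the union of all these copies, labeled by the sum of their labels.
\end{enumerate}
\end{mdframed}
\caption{Distribution $\ol D_\lambda$.}\label{fig:dist}
\end{figure}

Conditioning on $U\le t$ forces $N_j=0$ for all $j>t$. Thus $\ol D_\lambda$ depends only on $\lambda_1,\dots,\lambda_t$, and its probabilities can be computed by finite enumeration.

\subsection{Analysis for a fixed classifier $h$}

Combining Fourier inversion with Jensen's inequality is a classical way to bound concentration functions \citep[see, e.g.,][]{Ess}. For profiles supported on $j=1$, the bound below is a Bessel function bound of the kind studied by \citet{Kan} and \citet{MR}. Our gain comes from the choice of profile.

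\begin{lemma}\label{lem:amplify}
If $h$ has accuracy at most $1-\eps$ on $\mc B$, then its accuracy on $\ol D_\lambda$ is at most $\Phi(\lambda)/\Pr[U\le t]$.
\end{lemma}

\begin{proof}
Let $Y$ be the discrepancy of $h$ on a random bag of $\mc B$. It is an integer, and $\zeta:=\Pr[Y\ne0]\ge\eps$. Let $Y'$ be $Y$ conditioned on being nonzero. Let $S$ be the discrepancy of $h$ on the union produced without the conditioning in Step~1. It suffices to show that $\Pr[S=0]\le\Phi(\lambda)$.

The variable $S$ is compound Poisson, so for every fixed $\theta$,
\[
\E e^{i\theta S}=\exp\Big(-\sum_j\frac{\lambda_j}{\eps}\,\E\big[1-e^{ij\theta Y}\big]\Big).
\]
Take absolute values. Using $\psi_\lambda\ge0$, $\zeta\geq\eps$ and then Jensen's inequality,
\[
\big|\E e^{i\theta S}\big|=\exp\Big(-\frac\zeta\eps\,\E_{Y'}\psi_\lambda(\theta Y')\Big)
\le\exp\big(-\E_{Y'}\psi_\lambda(\theta Y')\big)
\le\E_{Y'}e^{-\psi_\lambda(\theta Y')}.
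\]
Multiplication by a nonzero integer preserves the uniform distribution modulo $2\pi$. Hence
\[
\Pr[S=0]=\E_\theta\,\E e^{i\theta S}\le\E_{Y'}\E_\theta\, e^{-\psi_\lambda(\theta Y')}=\Phi(\lambda).\qedhere
\]
\end{proof}

\subsection{Deterministic algorithm $\mc A_1$}

Algorithm $\mc A_1$ submits $\ol D_\lambda$ to $\mc O_{kt,\alpha}$ and returns the answer. The submitted collection has at most $(m+1)^t$ bags, each of size at most $kt$. By Lemma~\ref{lem:amplify}, the answer has accuracy greater than $1-\eps$ on $\mc B$ provided that
\begin{equation}\label{eq:goal}
\Phi(\lambda)<\alpha\Pr[U\le t].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:llp-upper}(a)]
Take the profile of Lemma~\ref{lem:Lambda}(i) with $L=2/\alpha-1$, so that $\Phi(\lambda)=\alpha/2$. Since $\E U<2/(\eps\alpha)$, Markov's inequality gives $\Pr[U>4/(\eps\alpha)]<1/2$. As $U$ is an integer, \eqref{eq:goal} holds for $t=\lfloor4/(\eps\alpha)\rfloor$.
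\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:llp-upper}(b)]
Fix $\eta>0$. Choose a profile with $\Phi(\lambda)\le\alpha$ and $\|\lambda\|<(1+\eta)\Lambda(\alpha)$. It is nonzero because $\alpha<1$. Scaling it up slightly makes $\Phi(\lambda)<\alpha$ and preserves the bound on $\|\lambda\|$. By dominated convergence, we may then truncate it to finite support and keep both strict inequalities.

Now $\eps U$ has mean $\|\lambda\|$ and variance $\eps\sum_jj^2\lambda_j$. For $t=\lfloor(1+\eta)\Lambda(\alpha)/\eps\rfloor$, Chebyshev's inequality gives $\Pr[U\le t]\to1$ as $\eps\to0$. So \eqref{eq:goal} holds for all $\eps$ below a bound that depends only on $\alpha$ and $\eta$.
\end{proof}

\subsection{Randomized algorithm $\mc A_2$}

Algorithm $\mc A_2$ uses the profile and the value of $t$ from part (a), with $\alpha/2$ in place of $\alpha$. It submits $s$ independent samples from $\ol D_\lambda$, equally weighted, to $\mc O_{kt,\alpha}$. The sampling argument is that of \citet{MS}.

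\begin{proof}[Proof of Theorem~\ref{thm:llp-upper}(c)]
A labeling of accuracy at most $1-\eps$ on $\mc B$ satisfies each sample with probability less than $\alpha/2$. By the Chernoff bound, it satisfies at least $\alpha s$ samples with probability at most $e^{-\alpha s/6}\le\delta/\Pi$. A union bound over the labelings that the oracle can return finishes the proof.
\end{proof}

\section{Weak to Strong Classification in MIL}

If all bags have the same label, a constant classifier satisfies them. Otherwise we run the algorithm in Figure~\ref{fig:mil}.

\begin{figure}[!htb]
\begin{mdframed}
\small
\textbf{Input:} Bags $\mc B$, $k$, $t$, $\gamma$, oracle $\mc O_{kt,\alpha}$.\\
\textbf{Steps:}
\begin{enumerate}
\item Set $T=\lceil k^2\ln(m)/\gamma^2\rceil$. Run two copies of the rule in Lemma~\ref{lem:hedge}, one on the $0$-bags and one on the $1$-bags. Write $D_i^0$ and $D_i^1$ for their distributions in round $i$.
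\item For $i=1,\dots,T$:
\begin{enumerate}
\item Define $\ol D_i$ as follows. With probability $\alpha_{k,t}$, take the union of $t$ independent bags from $D_i^0$, with label $0$. Otherwise take one bag from $D_i^1$, with label $1$.
\item Let $h_i=\mc O_{kt,\alpha}(\ol D_i)$. For each $B\in\mc B$, set $\ell_i(B)=1$ if $h_i$ satisfies $B$, and $\ell_i(B)=0$ otherwise.
\end{enumerate}
\item Let $F=\frac1T\sum_ih_i$, and let $F_0$ be the maximum of $F$ over all points of $0$-bags. Output the classifier that labels $x$ with $1$ exactly when $F(x)>F_0$.
\end{enumerate}
\end{mdframed}
\caption{Algorithm $\mc A_3$.}\label{fig:mil}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:mil-upper}]
(a) The output satisfies every $0$-bag by construction. Let $p_i$ be the probability that $h_i$ violates a bag drawn from $D_i^0$. Let $r_i$ be the probability that it satisfies a bag drawn from $D_i^1$. The oracle guarantees
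\[
\alpha_{k,t}(1-p_i)^t+(1-\alpha_{k,t})r_i\ge\alpha_{k,t}+\gamma.
\]
Subtracting the inequality of Lemma~\ref{lem:chord}, and using $\alpha_{k,t}\ge1/2$, gives $r_i-\min\{1,kp_i\}\ge2\gamma$. Since $r_i\le1$, the minimum equals $kp_i$. So the averages $\bar p$ and $\bar r$ over the $T$ rounds satisfy $\bar r\ge k\bar p+2\gamma$.

Let $\Delta=\sqrt{\ln(m)/(2T)}$. Our choice of $T$ gives $(k+1)\Delta\le\sqrt2\,\gamma<2\gamma$. By Lemma~\ref{lem:hedge}, each $0$-bag is violated in at most a $\bar p+\Delta$ fraction of the rounds. Hence $F_0\le\bar p+\Delta$. By the same lemma, each $1$-bag is satisfied in at least a $\bar r-\Delta$ fraction of the rounds. One of its at most $k$ points therefore has
\[
F(x)\ge\frac{\bar r-\Delta}{k}\ge\bar p+\frac{2\gamma-\Delta}{k}>\bar p+\Delta\ge F_0.
\]
So the output satisfies every $1$-bag as well.

(b) Replace each $0$-bag by its points, viewed as singleton $0$-bags. The new collection has at most $km$ bags, and exactly the same classifiers satisfy all of it. Run $\mc A_3$ on it with $t=q$. Every submitted bag has size at most $\max\{q,k\}=q$, so $\mc O_{q,\alpha}$ suffices.
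\end{proof}

\section{Conclusion}

Weak to strong learning takes different forms in the two settings. In LLP the best achievable error decreases gradually, as $\Lambda(\alpha)/t$, when the weak learner accepts bags $t$ times larger. It stays positive for every fixed $t$, even on realizable data. In MIL there is a sharp threshold: above $\alpha_{k,q}$ the error can be made arbitrarily small, and below it the error stays above an absolute constant.

\smallskip\noindent
{\bf Limitations.} We have no closed form for $\Lambda(\alpha)$, and the explicit bounds \eqref{eq:Lambda-bounds} differ by a factor of $e/2$. The bags in Theorem~\ref{thm:llp-lower}(a) are large and contain repeated points, so for a fixed bag size our matching LLP lower bound is the black-box one. The black-box bounds treat $k$ and $q$ as constants, and they do not decide the MIL endpoint $\alpha=\alpha_{k,q}$. We have not evaluated the algorithms experimentally.

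\appendix

\section{Proof of Corollary~\ref{cor:main}}\label{app:gen}

The lower bounds follow from Theorem~\ref{thm:llp-lower}(b) with Lemma~\ref{lem:Lambda}(iii), and from Theorem~\ref{thm:mil-lower}(b).

For the upper bounds, draw $m$ bags from $\mc D$. Run $\mc A_1$ on them for LLP, and the algorithm of Theorem~\ref{thm:mil-upper}(b) for MIL. The target satisfies every submitted collection, so the weak learner acts as $\mc O_{q,\alpha}$. In LLP the error on the sample is at most $4/(\alpha t)$ by Theorem~\ref{thm:llp-upper}(a). It can be made $(1+o(1))\Lambda(\alpha)/t$ by Theorem~\ref{thm:llp-upper}(b). In MIL it is zero.

We pass from the sample to $\mc D$ with the Vapnik--Chervonenkis inequality \citep[Theorem 4.3]{AB}. It states that if a family of events induces at most $G$ patterns on any $2m$ outcomes, then all their empirical frequencies on $m$ samples are within $\eta$ of their probabilities, except with probability $4Ge^{-\eta^2m/8}$. Our events are ``$f$ satisfies the bag'', for the possible outputs $f$.

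Any $2m$ bags contain at most $2km$ points. By Sauer's lemma, $\mc H$ induces at most $(2km+1)^d$ labelings of these points, which bounds $G$ in LLP. For threshold votes of $T$ members of $\mc H$, including the two constant classifiers, $G\le(T+2)(2km+1)^{dT}$. Here $T=O(\log m)$. For fixed $k,q,\alpha,\eta$, it therefore suffices in both settings to take $m=O(d\log^2d)$. The cost is polynomial in $d$, and $\eta>0$ is arbitrary.\qed

\end{document}
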